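# How Many Links Can Retrieval Forge in a Query-Specific Entity Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query-specific entity network is estimated from the top of a ranked list of documents, and keeping only the top can make independent entities look linked. We determine how many entities this can affect when a fraction $\alpha$ of the corpus is kept. If the ranker is monotone in the entity counts, the worst case is $\Theta(1/\alpha)$. For continuous data with normal scores it is $\Theta(\log(1/\alpha))$, and the upper bound extends to well-conditioned nonparanormal corpora that have links of their own. Without monotonicity, the two answers become $\infty$ and $\Theta(1/\alpha^2)$. No bound depends on the vocabulary size, and every order is attained by a clique. The main inequality says that if $m$ independent variables are conditioned on an increasing event of probability $\alpha$, then the correlation matrix $R$ of any coordinatewise transforms satisfies $\operatorname{tr}R^{-1}\le m+C/\alpha$.

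**Keywords:** entity networks, selection bias, monotone events

## 1 Introduction

One way to summarize what a corpus says about a query is to draw a network of entities. SetEvolve, due to Yang et al. [16], ranks the documents, cuts the list, transforms the entity counts to normal scores and estimates their inverse covariance matrix. The ranker is treated as an interchangeable component.

The ranker, however, can create links. Suppose two rare entities occur independently and we retrieve the documents that mention at least one of them. Almost every retrieved document mentions exactly one, so the two appear almost perfectly anticorrelated. We ask how much of a network can arise in this way.

**Related work.** The effect on one pair is Berkson's paradox [2]. Graphical models describe which conditional independences survive selection [13]. They allow every pair to become linked when the ranker reads every entity, and they do not bound the strength of the new links. Recovery guarantees for nonparanormal, time-varying and latent Gaussian networks [11, 10, 6] assume that the observed sample follows the model.

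Three lines of quantitative work are close to ours.

- Level-$k$ inequalities [12, 14] and the entropy proof of Chang's lemma [9] bound low-order moments after conditioning. They do not control the inverse of the correlation matrix.
- Daskalakis et al. [4, Lemma 6] show that conditioning a standard Gaussian on a set of measure $\alpha$ changes its covariance by $O(\log(1/\alpha))$ in Frobenius norm and leaves all eigenvalues $\Omega(\alpha^2)$.
- For monotone subsets of the uniform cube, Fei and Ferreira Pinto [7], following Ding and Mossel [5], prove that two increasing functions have correlation at least $-\sqrt{1-\alpha}$. They deduce a Poincaré inequality, which bounds variances from above.

To count links under monotone conditioning, we need lower bounds on variances in many directions at once, for arbitrarily rare entities.

**Present work.** Table 1 gives the answer for a corpus of independent entities.

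| | Monotone ranker | Arbitrary ranker |
|---|---|---|
| Arbitrary margins and scores | $\Theta(1/\alpha)$ | unbounded |
| Continuous margins, normal scores | $\Theta(\log(1/\alpha))$ | $\Theta(1/\alpha^2)$ |

*Table 1: The largest number of entities that have a forged link of fixed strength $\kappa\in(0,1)$, as $\alpha\to0$. The largest number of forged links has the square of the order shown.*

The monotone column is the main contribution (Theorems 1 and 3). A bound on each pair, or on the least eigenvalue, leaves a factor of the vocabulary size. We remove it with an entropy bound (Lemma 3) and a reverse Efron–Stein inequality (Lemma 4). The bound $1/\alpha^2$ (Theorem 2) is a short normal-score counterpart of [4]. Theorem 4 gives all the lower bounds.

## 2 Forged Links

### 2.1 Overview

A document is a vector $X\in\mathbb R^m$ of entity counts or weights, with corpus law $P$. A ranker and a cutoff determine the probability $w(x)\in[0,1]$ that a document $x$ is kept. Put
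$$\alpha=\mathbb E_Pw,\qquad L=\log(1/\alpha),\qquad h=w/\alpha,\qquad d\mu=h\,dP .$$
Thus $\mu$ is the law of a retrieved document. We assume $0<\alpha\le1/e$. Larger values reduce to $1/e$ by scaling $w$.

The ranker is *monotone* if $w$ is nondecreasing in each coordinate, possibly after reversing some axes. This covers AND/OR queries, weighted counts and BM25 without length normalization, with ties broken at random.

A *score* is any function $f_j(X_j)$ with mean $0$ and variance $1$ under $\mu$. For continuous margins, the *normal score* is $f_j(x)=\Phi^{-1}(\mu(X_j\le x))$. Let $R$ be the correlation matrix of the scores under $\mu$, and let
$$K=R^{-1},\qquad \rho_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}} .$$
A pair is a *link of strength $\kappa$* if $|\rho_{ij}|\ge\kappa$. This is the population network, which the graphical lasso approaches as the sample grows and the penalty vanishes. When $P$ is a product law, every link is *forged*.

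The residual variance of $f_j$ after linear regression on the other scores is $1/K_{jj}$, and it is at most $1-\rho_{ij}^2$. Hence $\rho_{ij}^2\le K_{jj}-1$, and
$$\#\{\text{entities with a link of strength }\kappa\}\le(\operatorname{tr}K-m)/\kappa^2. \tag{1}$$

We write $D$ for relative entropy and $\lesssim$ for an inequality up to an absolute constant. Note that $D(\mu\|P)\le L$ and $\mathbb E_Ph^2\le1/\alpha$. We use the standard inequalities $\mathbb E_\nu\varphi\le D(\nu\|P)+\log\mathbb E_Pe^{\varphi}$ and, for product $P$, $\sum_jD(\nu_j\|P_j)\le D(\nu\|P)$.

### 2.2 Entity Score Decomposition

In Sections 2.2 and 2.3, $P$ is a product law and $w$ is nondecreasing. The first lemma is a relative of the approximate FKG inequality of [7].

**Lemma 1.** *If $F=\sum_jF_j(X_j)$ with $F_j\in L^2(\mu)$, then $\sum_j\operatorname{Var}_\mu F_j\le(4/\alpha)\operatorname{Var}_\mu F$. In particular, $R$ is invertible.*

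*Proof.* For $S\subseteq[m]$, write $x=X_S$, $y=X_{S^c}$ and $F_S=\sum_{j\in S}F_j$. Let $a(y)=\mathbb E_xw(x,y)\le1$, and let $x'$ be an independent copy of $x$ under $P$. Then
$$\begin{aligned}\alpha\operatorname{Var}_\mu F&\ge\mathbb E_y\big[a(y)^2\operatorname{Var}_\mu(F_S\mid y)\big]\\&=\tfrac12\mathbb E_{x,x'}\big[(F_S(x)-F_S(x'))^2\,\mathbb E_y[w(x,y)w(x',y)]\big]\ge\alpha^2\operatorname{Var}_\mu F_S .\end{aligned}$$
The last step is Harris's inequality [8]: nondecreasing functions of independent variables are nonnegatively correlated. Over a uniformly random $S$, the mean of $\operatorname{Var}_\mu F_S$ is $\frac14(\operatorname{Var}_\mu F+\sum_j\operatorname{Var}_\mu F_j)$. ∎

Retrieval may almost eliminate the low values of an entity, so we treat those values separately. The marginal density $h_j(x)=\mathbb E_Ph(x,X_{-j})$ is nondecreasing. Define
$$U_j=\{h_j\ge\tfrac12\},\qquad s_j=P_j(U_j^c)<1,\qquad \ell_j=\log\frac e{1-s_j},\qquad D_j=D(\mu_j\|P_j).$$
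With $\bar f_j=\mathbb E_P[f_j\mid U_j]$, split each score as
$$f_j=\bar f_j+g_j+u_j,\qquad g_j=(f_j-\bar f_j)1_{U_j^c},\qquad u_j=(f_j-\bar f_j)1_{U_j}.$$
We call $g_j$ the *low* part and $u_j$ the *high* part. Note that $\mathbb E_Pu_j=0$ and $\mathbb E_Pu_j^2\le2\mathbb E_\mu u_j^2$. Let $\mathcal F$ be the span of all these parts in $L^2(\mu)$.

**Lemma 2.**

(a) *We have $s_j\lesssim D_j$, $\ \sum_js_j\ell_j\lesssim L$, $\ \ell_j\le L+2$ and $\sum_js_j/(1-s_j)\le4/\alpha$.*

(b) *If $F\in\mathcal F$ has $j$-th summand $ag_j+bu_j$, then*
$$\operatorname{Var}_\mu F\ge(1-s_j)a^2\,\mathbb E_\mu g_j^2+\tfrac12b^2\,\mathbb E_Pu_j^2 .$$

(c) *We have $\mathbb E_\mu\big(\mathbb E_\mu[g_j\mid X_{-j}]\big)^2\le s_j\mathbb E_\mu g_j^2$.*

*Proof.* (a) The integrand in $D_j=\mathbb E_P[h_j\log h_j-h_j+1]$ is nonnegative, and bounded away from zero off $U_j$. So $s_j\lesssim D_j$.

Since $\mu_j(U_j^c)\le s_j/2\le\frac12$, data processing gives $D_j\ge\frac12\log\frac1{1-s_j}-\log2$. The two bounds together give $s_j\ell_j\lesssim D_j$, and $\sum_jD_j\le L$. The bound on $\ell_j$ follows from $\frac12\le\mu_j(U_j)\le(1-s_j)/\alpha$.

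Finally, the $P$-standardized indicators of the sets $U_j$ with $s_j>0$ are orthonormal. The squared inner product of the $j$-th one with $h$ is at least $s_j/(4(1-s_j))$. Apply Bessel's inequality.

(b) Given $X_{-j}$, the law of $X_j$ is a mixture of the laws $P_j(\cdot\mid I_r)$, where $I_r=\{x:h(x,X_{-j})>r\}$ is an upper interval. Therefore
$$\operatorname{Var}_\mu F\ge\mathbb E_P\int_0^\infty P_j(I_r)\operatorname{Var}_{P_j}(ag_j+bu_j\mid I_r)\,dr .$$
If $I_r\supseteq U_j$, then on $I_r$ the function $u_j$ is centered and orthogonal to $g_j$, and $P_j(U_j^c\mid I_r)\le s_j$. By Cauchy–Schwarz, the integrand is at least
$$(1-s_j)a^2\mathbb E_{P_j}[g_j^21_{I_r}]+b^2\mathbb E_Pu_j^2 .$$
Otherwise $I_r\subset U_j$, and $g_j$ vanishes on $I_r$. The set of $r$ in the first case has mean length $\inf_{U_j}h_j\ge\frac12$. Integrating gives (b).

(c) The same mixture shows that $\mu(X_j\notin U_j\mid X_{-j})\le s_j$. Apply Cauchy–Schwarz. ∎

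### 2.3 Variance Loss under Monotone Ranking

Large entries of $K$ come from sums of scores that retrieval makes nearly constant. The next two lemmas limit such sums.

Let $X,X'$ be independent with law $P$. In this subsection, $\mathbb E$ without a subscript refers to this pair. For $Y=\sum_jc_j(X_j)\in\mathbb R^k$, put
$$\Delta_j=\big(c_j(X_j)-c_j(X_j')\big)\,1\{X_j,X_j'\in U_j\}.$$

**Lemma 3.** *Let $h$ be any bounded nondecreasing density. If $\operatorname{Cov}_\mu Y\preceq I$, then*
$$\sum_j\mathbb E\min(|\Delta_j|^2,1)\lesssim k+D(\mu\|P).$$

*Proof.* Under $\mu$, let $\tilde Y$ be $Y$ plus independent $\mathcal N(0,I_k)$ noise. Let $\nu$ be its law, and let $\nu_{j,x}$ be its law given $X_j=x$.

Each translate of $\nu$ satisfies
$$\operatorname{TV}(\nu,\nu+\Delta)\ge\min(|\Delta|,1)/16. \tag{2}$$
To see this, take the centered projection onto $\Delta/|\Delta|$, which has variance at most $2$, and clip it to $[-4,4]$. By Chebyshev's inequality, translation raises its mean by at least $\frac12\min(|\Delta|,1)$.

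Let $x\le x'$ lie in $U_j$. Since $h(x,\cdot)\le h(x',\cdot)$, the laws of $X_{-j}$ given $X_j=x$ and given $X_j=x'$ are within total variation $1-h_j(x)/h_j(x')$. Put
$$e_j(x)=\operatorname{TV}(\nu_{j,x},\nu)+2\min(|h_j(x)-1|,1).$$
By the triangle inequality, the translate of $\nu$ by $c_j(x')-c_j(x)$ is within $e_j(x)+e_j(x')$ of $\nu$. Now use (2), Pinsker's inequality, the bound $P_j\le2\mu_j$ on $U_j$, and $\min((z-1)^2,1)\lesssim z\log z-z+1$:
$$\mathbb E\min(|\Delta_j|^2,1)\lesssim\mathbb E_P[e_j^21_{U_j}]\lesssim I(X_j;\tilde Y)+D_j=\mathbb E_{\tilde Y}D\big(\mu_j(\cdot\mid\tilde Y)\,\|\,P_j\big).$$
The sum over $j$ of the right side is at most
$$\mathbb E_{\tilde Y}D\big(\mu(\cdot\mid\tilde Y)\,\|\,P\big)=I(X;\tilde Y)+D(\mu\|P)\le k/2+D(\mu\|P).\qquad∎$$

Rare entities produce large increments $\Delta_j$, which Lemma 3 truncates. We now remove the truncation. For $F=\sum_j(a_jg_j+b_ju_j)$, let $V(F)=\sum_jb_j^2\,\mathbb E_Pu_j^2$ be the corpus variance of its high part.

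**Lemma 4.** *If $V(F)\ge\Lambda\operatorname{Var}_\mu F$ on a $k$-dimensional subspace of $\mathcal F$, then $\Lambda\lesssim1+L/k$.*

*Proof.* Let $\varepsilon$ be a small absolute constant and put $t^2=\varepsilon k\Lambda/(k+L)$. We may assume $t\ge1$, since otherwise the claim holds.

Choose a basis of the subspace in which $V$ has matrix $\Lambda I$, and center it under $\mu$. This gives
$$Y=\text{const}+\sum_j(a_jg_j+b_ju_j),\qquad a_j,b_j\in\mathbb R^k,\qquad \mathbb E_\mu YY^\top\preceq I .$$
The matrices $M_j=b_jb_j^\top\,\mathbb E_Pu_j^2$ sum to $\Lambda I$, and $\mathbb E|\Delta_j|^2=2(1-s_j)\operatorname{tr}M_j$.

*Step 1: large increments carry the variance.* Call $j$ *active* if $s_j\le\frac12$ and $|\Delta_j|>t$. By Lemma 2(a,b), only $O(L)$ indices have $s_j>\frac12$, and each has $\operatorname{tr}M_j\le2$. By Lemma 3, increments of length at most $t$ contribute $O(t^2(k+L))$ to $\sum_j\mathbb E|\Delta_j|^2$. Both amounts are $O(\varepsilon k\Lambda)$. For small $\varepsilon$ we obtain
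$$\sum_j\mathbb E\big[|\Delta_j|^21\{j\text{ active}\}\big]\ge k\Lambda/2. \tag{3}$$

*Step 2: few indices are active.* Put $\theta_j=b_j/|b_j|$ if $j$ is active, and $\theta_j=0$ otherwise. Let $N=\sum_j\theta_j\theta_j^\top$. Then $\operatorname{tr}N$ is a sum of independent indicators with mean at most $2k\Lambda/t^2$. Hence
$$\mathbb E[h(X)\operatorname{tr}N]\le L+\log\mathbb Ee^{\operatorname{tr}N}\le L+(e-1)\mathbb E\operatorname{tr}N\lesssim k+L. \tag{4}$$

*Step 3: swapping one coordinate.* Let $X^j$ be $X$ with $X_j$ replaced by $X_j'$. Set
$$\omega_j=\min(h(X),h(X^j))\,1\{j\text{ active}\},\qquad v_j=N^{-1/2}\theta_j,$$
with the inverse taken on the range of $N$. Then $\sum_jv_jv_j^\top\preceq I$.

Swapping $X_j$ and $X_j'$ preserves the joint law, $\omega_j$ and $v_j$. When $j$ is active, it sends $Y$ to $Y-\Delta_j$. Therefore
$$\begin{aligned}k&\ge\sum_j\mathbb E\,\omega_j\langle Y,v_j\rangle^2=\frac12\sum_j\mathbb E\,\omega_j\big(\langle Y,v_j\rangle^2+\langle Y-\Delta_j,v_j\rangle^2\big)\\&\ge\frac14\sum_j\mathbb E\,\omega_j\langle\Delta_j,v_j\rangle^2\ge\frac14\sum_j\mathbb E\frac{\omega_j|\Delta_j|^2}{\theta_j^\top N\theta_j}.\end{aligned}\tag{5}$$
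Inactive terms are read as zero. The last step is Jensen's inequality, $\theta_j^\top N^{-1/2}\theta_j\ge(\theta_j^\top N\theta_j)^{-1/2}$.

Write $N_j=N-\theta_j\theta_j^\top$, and let
$$A=\sum_j\mathbb E\,\omega_j|\Delta_j|^2,\qquad B=\sum_j\mathbb E\,\omega_j\Delta_j^\top N_j\Delta_j .$$
By (5) and Cauchy–Schwarz, $A^2\le4k(A+B)$.

By monotonicity, the mean of $\min(h(X),h(X^j))$ given $X_j,X_j'$ equals $\min(h_j(X_j),h_j(X_j'))$. This is at least $\frac12$ when $j$ is active, so (3) gives $A\ge k\Lambda/4$.

The matrix $N_j$ does not involve coordinate $j$. The swap symmetry and (4) give
$$B\le4\sum_j\mathbb E\big[h(X)\,u_j(X_j')^2\,b_j^\top N_jb_j\big]=4\sum_j\mathbb E\big[h(X)\operatorname{tr}(N_jM_j)\big]\le4\Lambda\,\mathbb E[h(X)\operatorname{tr}N]\lesssim\Lambda(k+L).$$
Either $A\le8k$ or $A^2\le8kB$. In both cases $\Lambda\lesssim1+L/k$. ∎

### 2.4 Theoretical Analysis

The first theorem allows any margins and any scores. In particular, it covers Winsorized normal scores of counts, as used in [16].

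**Theorem 1.** *There is an absolute constant $C$ such that, for independent entities and a monotone ranker,*
$$\operatorname{tr}R^{-1}-m\le C/\alpha .$$
*Hence at most $C/(\kappa^2\alpha)$ entities have a forged link of strength $\kappa$.*

*Proof.* Normalize the nonzero parts $g_j,u_j$ in $L^2(\mu)$. By Lemma 2(b) they form a basis of $\mathcal F$. Let $G$ be their uncentered Gram matrix, and put
$$H=G^{-1},\qquad T=\operatorname{tr}(H-I)=\operatorname{tr}(H+G-2I)=\|H^{1/2}-G^{1/2}\|_F^2 .$$
The subscripts $g$ and $u$ denote the low and high blocks.

*Step 1: reduction to $T$.* Let $\tilde R$ and $\tilde G$ be the covariance and Gram matrices of the unit vectors $(g_j+u_j)/(1+\bar f_j^2)^{1/2}$. Then $\operatorname{tr}R^{-1}\le\operatorname{tr}\tilde R^{-1}$.

We have $\tilde G=O^\top GO$ for a matrix $O$ with orthonormal columns. Thus $\tilde G^{-1}\preceq O^\top HO$, and
$$\operatorname{tr}\tilde G^{-1}-m\le\operatorname{tr}O^\top(H+G-2I)O\le T .$$
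The matrix $\tilde R^{-1}-\tilde G^{-1}$ has rank at most one and lies between $0$ and $\tilde R^{-1}$. So
$$\operatorname{tr}R^{-1}-m\le T+\|\tilde R^{-1}\| .$$

Let $F=\sum_jc_jf_j$. Since $-\bar f_j=\mathbb E_\mu g_j+\mathbb E_P[(h_j-1)u_j]$, Lemma 2(b,c) gives
$$c_j^2\bar f_j^2\lesssim\Big(\frac{s_j}{1-s_j}+\operatorname{Var}_Ph_j\Big)\operatorname{Var}_\mu F .$$
Orthogonality gives $\sum_j\operatorname{Var}_Ph_j\le\mathbb E_Ph^2\le1/\alpha$. With Lemmas 1 and 2(a), we get $\sum_jc_j^2(1+\bar f_j^2)\lesssim\operatorname{Var}_\mu F/\alpha$. This says that $\|\tilde R^{-1}\|\lesssim1/\alpha$. It remains to bound $T$.

*Step 2: the low block.* By Lemma 2(b), the diagonal entry of $H-I$ at $g_j$ is at most $s_j/(1-s_j)$. Hence $\operatorname{tr}(H_{gg}-I)\le4/\alpha$.

We also need to bound $\Xi=\operatorname{tr}(G_{gg}H_{gg}-I)$. Let $F$ be a combination of the normalized low parts with coefficients $c_j$. The sum of all terms except the $j$-th depends only on $X_{-j}$, so Lemma 2(c) gives, in $L^2(\mu)$,
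$$\|F\|^2\le|c|^2+\sum_j|c_j|\sqrt{s_j}\,(\|F\|+|c_j|).$$
By Cauchy–Schwarz and Lemma 2(a),
$$\|F\|^2\le4|c|^2+\Big(\sum_j|c_j|\sqrt{s_j}\Big)^2\lesssim\sum_jc_j^2(1+L/\ell_j).$$
Thus $G_{gg}$ is at most a constant times $\operatorname{diag}(1+L/\ell_j)$.

The matrix $H_{gg}-G_{gg}^{-1}$ is positive semidefinite. Its diagonal entries are at most $s_j/(1-s_j)$, because those of $G_{gg}^{-1}$ are at least $1$. Therefore
$$\Xi\lesssim\sum_j\frac{s_j}{1-s_j}\Big(1+\frac L{\ell_j}\Big)\lesssim\frac1\alpha+L\Big(\sum_js_j\ell_j\Big)\max_{1\le\ell\le L+2}\frac{e^\ell}{\ell^2}\lesssim\frac1\alpha .$$

*Step 3: the high block.* Taking traces of the two diagonal blocks of $GH=I$ shows that $\operatorname{tr}(G_{uu}H_{uu}-I)=\Xi$. Since $G_{uu}$ has unit diagonal,
$$\operatorname{tr}(H_{uu}-I)=\Xi-\langle G_{uu}-I,\,H_{uu}-I\rangle. \tag{6}$$

Regard $V$ as a diagonal matrix in our basis. It vanishes on the low block, and $V\preceq2I$. The products $u_iu_j$ with $i<j$ are orthogonal under $P$, so Bessel's inequality gives
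$$\sum_{i\ne j}\frac{(G_{uu})_{ij}^2}{V_{ii}V_{jj}}\le2\mathbb E_Ph^2\le\frac2\alpha .$$
The inner product in (6) therefore has absolute value at most $\sqrt{2/\alpha}\,\|E\|_F$, where
$$E=V^{1/2}(H-I)V^{1/2}=(V^{1/2}H^{1/2})(H^{1/2}-G^{1/2})V^{1/2}.$$

Since $\operatorname{Var}_\mu F\le\mathbb E_\mu F^2$, Lemma 4 and the min–max principle show that the $k$-th largest eigenvalue of $V^{1/2}HV^{1/2}$ is $O(1+L/k)$. Let $r=\lceil L\rceil$. By the first expression for $E$, its $r$ largest singular values have sum of squares $O(L^2)$.

In the second expression, $V^{1/2}H^{1/2}$ is a matrix of rank at most $r$ plus a matrix of norm $O(1)$. So $E$ is within Frobenius distance $O(\sqrt T)$ of a matrix of rank at most $r$. Its remaining singular values thus have sum of squares $O(T)$.

Combining Steps 2 and 3,
$$T\lesssim\frac1\alpha+\sqrt{\frac{T+L^2}\alpha}.$$
Since $L^2\lesssim1/\alpha$, this gives $T\lesssim1/\alpha$. The count follows from (1). ∎

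We turn to continuous margins and normal scores $Z_j=f_j(X_j)$, which are exactly $\mathcal N(0,1)$ under $\mu$. We may transform the corpus margins to be standard normal as well. The Gaussian maximizes entropy for a given covariance, so data processing gives
$$-\tfrac12\log\det R\le D\big(\mu\,\|\textstyle\bigotimes_j\mu_j\big)\le D(\mu\|\mathcal N(0,I)). \tag{7}$$

**Theorem 2.** *For independent continuous entities, normal scores and any ranker, $\operatorname{tr}R^{-1}-m\le e(\alpha^{-2}-1)$.*

*Proof.* Let $\psi(\lambda)=\lambda-1-\log\lambda\ge0$. By (7), the eigenvalues of $R$ satisfy $\sum_r\psi(\lambda_r)\le2L$. Since $e^x-1-x\ge x^2/e$ for $x\ge-1$,
$$\operatorname{tr}R^{-1}-m=\sum_r\frac{(\lambda_r-1)^2}{\lambda_r}\le e\sum_r\big(e^{\psi(\lambda_r)}-1\big)\le e(e^{2L}-1).\qquad∎$$

Monotonicity lowers the count to a logarithm, even when the corpus has its own network.

**Theorem 3.** *Let $P$ be nonparanormal with continuous margins and latent correlation matrix $\Sigma=\Theta^{-1}$, whose eigenvalues lie in $[1/\beta,\beta]$. Use normal scores and a monotone ranker. For each $\kappa\in(0,1]$ there is a set $\mathcal B$ of at most $C_\beta L/\kappa^2$ entities such that:*

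1. *every pair with $\Theta_{ij}=0$ and $|\rho_{ij}|\ge\kappa$ has both ends in $\mathcal B$;*
2. *$|K_{ij}-\Theta_{ij}|\le\kappa$ for all $i,j\notin\mathcal B$.*

*Proof.* We take $P=\mathcal N(0,\Sigma)$. Constants in this proof may depend on $\beta$.

*Step 1: the effect of the normal scores.* Let $(\lambda_r,v_r)$ be orthonormal eigenpairs of $\Theta^{1/2}R\Theta^{1/2}$. Put $d=Z-X$ and $Q=(\Theta-I)X$. Expanding the right side of (7) gives
$$-\log\det(\Theta R)\le2L-\mathbb E_\mu X^\top(\Theta-I)X .$$
Also $\operatorname{tr}(\Theta R)-m=\mathbb E_\mu Z^\top(\Theta-I)Z$. Adding the two,
$$\sum_r\psi(\lambda_r)\le2L+2\mathbb E_\mu\langle d,Q\rangle+\beta\,\mathbb E_\mu|d|^2. \tag{8}$$

We use two known inequalities for a standard Gaussian law $\gamma$.

- Talagrand's inequality [15] states that $W_2(\nu,\gamma)^2\le2D(\nu\|\gamma)$.
- The entropic Brascamp–Lieb inequality [3, 1] states that $\sum_ja_jD(\Pi_j\nu\|\Pi_j\gamma)\le D(\nu\|\gamma)$ for orthogonal projections $\Pi_j$ and weights $a_j\ge0$ with $\sum_ja_j\Pi_j\preceq I$.

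After whitening $X$, the second gives $\sum_jD(\mu_j\|P_j)\le\beta L$. The normal score is the optimal coupling on the line, so the first gives $\mathbb E_\mu|d|^2\le2\beta L$.

Under $P$, the variable $Q_j$ is independent of $X_j$, and $\operatorname{Cov}Q=\Theta+\Sigma-2I\preceq\beta I$. Let $\sigma_j^2=\operatorname{Var}_PQ_j$, and let $\Pi_j$ project onto the span of $X_j,Q_j$ in whitened coordinates. Then $\sum_j\sigma_j^2\Pi_j\preceq(\beta^2+\beta)I$. Applying Talagrand's inequality conditionally on $X_j$,
$$\sum_j\mathbb E_\mu\big(\mathbb E_\mu[Q_j\mid X_j]\big)^2\le2\sum_j\sigma_j^2D\big(\mu_{X_j,Q_j}\|P_{X_j,Q_j}\big)\lesssim L .$$
Since $d_j$ is a function of $X_j$, Cauchy–Schwarz and (8) give $\sum_r\psi(\lambda_r)\lesssim L$.

*Step 2: isolating the small eigenvalues.* Define
$$\delta_j=\big((K-\Theta)R(K-\Theta)\big)_{jj}=\sum_r\frac{(\lambda_r-1)^2}{\lambda_r}(\Theta^{1/2}v_r)_j^2 .$$
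We claim that
$$\sum_j\min(\delta_j,1)\lesssim L. \tag{9}$$
For $\lambda\ge\frac12$ we have $(\lambda-1)^2/\lambda\lesssim\psi(\lambda)$, so these eigenvalues contribute $O(L)$ in total. There are $k\lesssim L$ others.

For these others, let $c_j\in\mathbb R^k$ have entries $\lambda_r^{-1/2}(\Theta^{1/2}v_r)_j$. They contribute at most $|c_j|^2$ to $\delta_j$, and $Y=\sum_jc_jZ_j$ has covariance $I_k$. It suffices to show that $\sum_j\min(|c_j|^2,1)\lesssim L$.

*Step 3: reduction to independent entities.* Under $P$, write $X=W+\zeta$ with $W$ Gaussian and $\zeta\sim\mathcal N(0,I/(2\beta))$ independent of $W$. Extend $\mu$ to $(W,X)$ by the density $h(X)$.

Given $W$, the corpus law is a product and the retrieved law has a bounded nondecreasing density. By the chain rule, their relative entropy has $\mu$-mean at most $L$. The matrix $\Gamma_W=\operatorname{Cov}_\mu(Y\mid W)$ satisfies $\mathbb E_\mu\Gamma_W\preceq I$.

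Draw $W$ from $\mu$, and then $X,X'$ independently from $P(\cdot\mid W)$. Apply Lemma 3 to $(I+\Gamma_W)^{-1/2}Y$ for each $W$, with the corresponding sets $U_j^W$, and average:
$$\sum_j\mathbb E\Big[1\{X_j,X_j'\in U_j^W\}\min\big(c_j^\top(I+\Gamma_W)^{-1}c_j\,(f_j(X_j)-f_j(X_j'))^2,\,1\big)\Big]\lesssim L. \tag{10}$$

Let $\varepsilon_j=\mathbb E_\mu D(\mu_j(\cdot\mid W)\|P_j(\cdot\mid W))$, so that $\sum_j\varepsilon_j\le L$. Since $X_j-X_j'\sim\mathcal N(0,1/\beta)$, we can fix $\eta>0$ with $\Pr(|X_j-X_j'|>3\eta)\ge\frac34$. The bound $s_j\lesssim D_j$, whose proof applies to any density, and Pinsker's inequality give
$$\Pr(X_j\notin U_j^W)\lesssim\varepsilon_j,\qquad \Pr(|f_j(X_j)-X_j|>\eta)\le\sqrt{\varepsilon_j}+\mathbb E_\mu d_j^2/\eta^2 .$$
For all but $O(L)$ indices $j$, both probabilities are below $\frac1{16}$. For such $j$, with probability at least $\frac12$, we have $X_j,X_j'\in U_j^W$ and $|f_j(X_j)-f_j(X_j')|>\eta$.

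By Markov's inequality, $c_j^\top\Gamma_Wc_j\le4|c_j|^2$ with probability at least $\frac34$. On that event $c_j^\top(I+\Gamma_W)^{-1}c_j\ge|c_j|^2/5$. So the $j$-th term of (10) is at least $\frac14\min(\eta^2|c_j|^2/5,1)$. This proves (9).

*Step 4: the exceptional set.* Let $\mathcal B=\{j:\delta_j\ge\kappa^2/(2\beta+1)\}$, whose size is bounded by (9). Cauchy–Schwarz gives $|K_{ij}-\Theta_{ij}|^2\le K_{ii}\delta_j$.

If $\Theta_{ij}=0$, this yields $\rho_{ij}^2\le\delta_j/K_{jj}\le\delta_j$, and likewise for $i$. That is the first claim. For $i\notin\mathcal B$ it yields $K_{ii}\le\beta+\sqrt{K_{ii}}$, so $K_{ii}\le2\beta+1$. The second claim follows. ∎

## 3 Synthetic Corpora

Four explicit corpora complete Table 1.

**Theorem 4.** *Fix $\kappa\in(0,1)$ and let $\alpha$ be sufficiently small. In each case below, there are $m$ independent entities and a ranker keeping a fraction $\alpha$ such that $\rho_{ij}\le-\kappa$ for every pair. The Gaussian cases use normal scores.*

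| Case | Entities | Ranker | $m$ |
|---|---|---|---|
| (i) | binary | monotone | $\lfloor(1-\kappa)/(4\alpha)\rfloor$ |
| (ii) | binary | arbitrary | any sufficiently large integer |
| (iii) | Gaussian | monotone | $\lfloor(1-\kappa)L/16\rfloor$ |
| (iv) | Gaussian | arbitrary | $\lfloor(1-\kappa)/(40\alpha^2)\rfloor$ |

*Proof.* In each case the entities are identically distributed, and retrieval depends only on $S=\sum_jX_j$. Let $v=\operatorname{Var}_\mu\sum_jf_j$ and suppose $0<v\le1$. The eigenvalues of $R$ are $\lambda=v/m$ and $\lambda'=(m-\lambda)/(m-1)\ge1$, and
$$-\rho_{ij}=\frac{\lambda'-\lambda}{\lambda'+(m-1)\lambda}\ge1-v .$$
Positivity of $v$ is clear in the binary cases and follows from (7) in the Gaussian ones. It suffices to show $v\le1-\kappa$.

**Binary entities.** Let $X_j\sim\mathrm{Bernoulli}(p)$ and $q=\mu(X_j=1)$, so that $v=\operatorname{Var}_\mu S/(q(1-q))$.

For (i), keep $\{S\ge1\}$, where $1-(1-p)^m=\alpha$. Then $mp\le2\alpha$, and $q=p/\alpha\le\frac12$ for $m\ge4$. Moreover $\operatorname{Var}_\mu S\le\mathbb E_P[S(S-1)]/\alpha\le m^2p^2/\alpha$. Hence
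$$v\le2m^2p\le4m\alpha. \tag{11}$$

For (ii), keep $\{S=1\}\cup\{S=m\}$. Some $p\le1/m$ gives this event probability $\alpha$. For large $m$ we have $1/m\le q\le\frac12$, so $v\le2m^{3-m}/\alpha\to0$.

**Gaussian entities.** Let $X\sim\mathcal N(0,I)$ and $\sigma^2=1-1/m$. Under $\mu$, the variable $X_j-S/m$ is still $\mathcal N(0,\sigma^2)$. So $\tilde X_j=(X_j-\mathbb E_\mu S/m)/\sigma$ is within $L^2$ distance $\sqrt{\operatorname{Var}_\mu S}/(m\sigma)$ of a standard normal variable. The normal score is the optimal coupling, so it is at least as close to $\tilde X_j$. Summing over $j$ gives
$$v\le4\operatorname{Var}_\mu S/\sigma^2\le8\operatorname{Var}_\mu S .$$

For (iii), keep $\{S\ge tm\}$. At $t_0=4/\sqrt{1-\kappa}$, this event has probability at least $e^{-t_0^2m}\ge\alpha$. So some $t\ge t_0$ gives exactly $\alpha$. The overshoot $S-tm$ is stochastically dominated by an exponential variable of rate $t$, and thus $v\le16/t^2\le1-\kappa$.

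For (iv), keep $\{|S|\le\delta\}$. At $\delta_0=\sqrt{(1-\kappa)/8}$, this event has probability at least $\delta_0/\sqrt{5m}\ge\alpha$. So some $\delta\le\delta_0$ gives exactly $\alpha$, and $v\le8\delta^2\le1-\kappa$. ∎

## 4 Case Studies

**A disjunctive query.** Take $100$ independent entities, each present in one document per million, and retrieve the documents that mention any of them. By (11), all $4950$ population partial correlations are at most $-0.96$.

A corpus of $20$ million documents returns about $n=2000$. The statistic $n/\log m$ then exceeds $400$, far above the threshold of $10$ suggested in [16]. That statistic controls sampling error. Forged links depend on the retained fraction, which it does not involve.

**An evolving network.** Keep the same query and let the common frequency $p$ drift over time. At $p=\frac12$, direct calculation gives $\rho_{ij}=-1/(2^m-m)$. As $p$ falls to $10^{-6}$, the network changes from empty to complete, although the entities are independent at all times.

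Our bounds limit such effects on average. Suppose window $t$ has independent entities and a monotone ranker, holds a share $\pi_t$ of the corpus, and retains a fraction $\alpha_t$. Its share of the retrieved documents is $\pi_t\alpha_t/\alpha$, where $\alpha=\sum_t\pi_t\alpha_t$. If $m_t$ entities have a forged link of strength $\kappa$ in window $t$, Theorem 1 gives
$$\sum_t\frac{\pi_t\alpha_t}{\alpha}\,m_t\lesssim\frac1{\kappa^2\alpha}.$$
If every window satisfies the assumptions of Theorem 3 instead, Jensen's inequality gives the bound $O_\beta(\kappa^{-2}\log(e/\alpha))$. Neither bound depends on the number of windows.

## 5 Conclusion

We have determined, up to constants, how many links a ranked cutoff can forge among independent entities. Under a monotone ranker, the number of affected entities is bounded in terms of the retained fraction alone. The bound is logarithmic for continuous data with normal scores, and of order $1/\alpha$ for counts.

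The results concern the population network, and a fixed lasso penalty may suppress some forged links. We have not treated dependent corpora with discrete margins or with non-monotone rankers. We also do not know the best constant in Theorem 1. The disjunction of two entities gives $\operatorname{tr}R^{-1}-m=2(1-\alpha)/\alpha$, so it is at least $2$.
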